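# Cross-Asset Complexity in Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A characteristic-based factor sets each stock's weight from that stock's own characteristics. We determine how much of the conditional stochastic discount factor (SDF) such factors can span, however many are used, and what it takes to span the rest. A strategy has *order* $k$ if it is a sum of trades in baskets of $k$ stocks, each depending only on the characteristics in its basket. The share of the maximal Sharpe ratio reached at order $k$ is bounded below by an explicit function of $k$ and the $R^2$ of individual stocks. The bound holds for any number of assets, any latent factors, and any functional forms. The order needed in the worst case is $(1-R^2)^{-1/2}$, up to logarithms. When factors are weak, we compute the Hansen–Jagannathan bound at every order: it is given by the $k$-th iterate of the Marchenko–Pastur map. The entire factor zoo is the first iterate, and the true SDF is the fixed point.

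**Keywords:** stochastic discount factor, spanning, hedging, weak factors, attention

**JEL:** C58, G11, G12

## 1 Introduction

Didisheim, Ke, Kelly, and Malamud (2023; DKKM) argue that the SDF should be built from a very large number of managed portfolios. Their argument has a statistical part, which prices the cost of estimating many coefficients, and a spanning part, which says that a large enough factor model contains the true SDF. The spanning part rests on the representation

$$M=1-\sum_{i=1}^N w(X_i)R_i, \tag{1}$$

where $X_i$ holds the characteristics of stock $i$. Any model that feeds one stock at a time into a network has this form.

DKKM justify (1) in an economy where the latent factors have bounded total variance, so that a vanishing share of each stock's risk is systematic. Actual stocks carry substantial systematic risk, and DKKM's evidence points to a great many weak factors. This paper settles what (1) can span in that case, and how far beyond (1) a model must go.

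### The Value of Looking at Other Stocks

The composition of the cross-section is random. A portfolio that is neutral to a latent factor on average is therefore exposed to it, by accident, in any given month. Each accidental exposure is small, but together they can be as large as the portfolio's idiosyncratic risk. No function $w$ in (1) can remove them, because no single stock's characteristics reveal them.

A rule that looks at pairs of stocks can hedge these exposures. Its hedge creates new accidental exposures, which call for triples, and so on. The efficient portfolio inverts an $N\times N$ covariance matrix whose condition number can grow with $N$, so it is not evident that this process can be stopped early.

### Main Findings

We show that it can always be stopped early. Let $SR_k$ be the best Sharpe ratio at order $k$, and $SR_*$ the best over all dynamic strategies. Suppose the systematic share of each stock's second moment is at most $R^2=\rho/(1+\rho)$. Theorem 2 states that

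$$\frac{SR_*-SR_k}{SR_*+SR_k}\ \le\ \prod_{n=1}^k\frac{\sqrt{1+n\rho}-1}{\sqrt{1+n\rho}+1}.$$

This holds for every finite $N$, with no restriction on the number or strength of the factors. Theorem 4 shows that the worst-case order is $\sqrt{1+\rho}$, up to logarithms.

For weak factors the answer is exact. Theorem 5 computes every $SR_k$ for arbitrary nonlinear loadings, and Theorem 6 finds the exact worst case of $SR_k/SR_*$. In DKKM's linear model, these results give a necessary and sufficient condition for managed portfolios to be efficient. When it fails, no fixed order is efficient. They also give a feasible Hansen–Jagannathan (HJ) bound with two complexities: factors per period limit learning, and factors per stock limit hedging.

Finally, the conditioning problem of Hansen and Richard (1987) reduces to pairs. The pricing errors of a model (1) on pair portfolios control its pricing errors on all dynamic strategies (Proposition 9).

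### Literature

Kozak and Nagel (2023) and Filipović and Schneider (2026) give algebraic conditions under which characteristic-based factors span the SDF conditionally. There, factor coefficients may be recomputed each period from the whole cross-section. We measure the value of that dependence on the cross-section, which (1) excludes. Daniel et al. (2020) document gains from hedging factors, and Kelly et al. (2025) document gains from cross-asset attention. Avramov and He (2026) study cross-asset predictability, which is absent from our model. Unlike Chamberlain and Rothschild (1983), we need no gap in the covariance spectrum.

The closest precedent for Theorem 5 is in communications theory. Honig and Xiao (2001) show that polynomial receivers for random signatures with equal powers follow the iterates of a scalar fixed-point equation. Celentano, Montanari, and Wu (2020) and Montanari and Wein (2022) prove related optimality results for first-order methods and low-degree polynomials. Our bounds cover all measurable rules of a given order and general loading distributions. The fixed point itself is classical (Silverstein and Bai, 1995), and order is a version of coordinate degree (Kunisky, 2024).

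The proofs use the decomposition of Hoeffding (1948), truncation by degree as in Landim et al. (2004), a contraction inequality of the type found by Birkhoff (1957), and exponential weights as in Combes and Thomas (1973). The comparison of sample and population covariances in Appendix C is familiar from statistical preconditioning (Zhang and Xiao, 2015).

## 2 The Conditional Pricing Kernel

We describe one period and omit time subscripts.

**Assumption 1.** *There are $N\ge2$ assets with excess returns $R_i$. Before trading, investors observe $X=(X_0,X_1,\dots,X_N)$, with values in standard Borel spaces. The characteristics $X_1,\dots,X_N$ are independent given the public signal $X_0$. There are a separable Hilbert space $\mathcal H$, a unit vector $e\in\mathcal H$, a constant $\rho>0$, and functions $\sigma_i>0$ and $b_i\in\mathcal H$ of $(X_0,X_i)$ such that*

$$E[R_i|X]=\sigma_i\,b_i'e,\qquad E[R_iR_j|X]=\sigma_i\sigma_j\,(b_i'b_j+\mathbf 1_{i=j}),\qquad |b_i|^2\le\rho. \tag{2}$$

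This covers any model $R_i=\mu_i+\beta_i'f+\sigma_i\varepsilon_i$ whose shocks are conditionally centered, uncorrelated, and of unit variance. Take $b_i=(\mu_i,\beta_i)/\sigma_i$ and $e=(1,0)$. Means, betas, and volatilities may be arbitrary functions of characteristics, subject to the bound $\rho$. There may be alphas and infinitely many factors. We call the economy *exchangeable* if $X_0$ is trivial, the $X_i$ are identically distributed, and $b_i=b(X_i)$.

A strategy is a square-integrable vector $u(X)\in\mathbb R^N$ with return $R^u=\sum_iu_iR_i/\sigma_i$. By (2),

$$E[(1-R^u)^2]=E\Big[\big|e-\textstyle\sum_iu_ib_i\big|^2+\sum_iu_i^2\Big]. \tag{3}$$

**Definition 1.** *A strategy has order at most $k$ if, for some square-integrable functions $g_{i,J}$,*

$$u_i=\sum_{J\subset\{1,\dots,N\}:\ i\in J,\ |J|\le k}g_{i,J}\big(X_0,(X_j)_{j\in J}\big).$$

Order one contains every model (1), with any number of factors. Order $N$ contains all strategies. For an intermediate example, start from any embeddings $h_i=h(X_i)$ and apply $L$ linear attention layers $h_i\mapsto h_i+\sum_j(h_i'Wh_j)Vh_j$, followed by a linear read-out. Each layer takes order $k$ to at most $3k-1$, so the result has order at most $(3^L+1)/2$ at any width.

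Let $SR_k$ be the maximal unconditional Sharpe ratio at order at most $k$, and set $SR_*=SR_N$. The minimum of (3) at order at most $k$ is $L_k=1/(1+SR_k^2)$. We call

$$\mathcal D_k=L_k-L_N$$

the *hedging wedge*. It is the squared $L^2$ distance from the best order-$k$ SDF to the true tradable SDF. Equivalently, it is the squared distance of Hansen and Jagannathan (1997) with all dynamic strategies as test assets.

Independence of the characteristics is the substantive restriction. Cross-sectional ranks, regressions, and softmax weights already use other stocks, so they are not of order one.

## 3 Spanning by Strategies of Low Order

### 3.1 The Ceiling on the Factor Zoo

In an exchangeable economy, define

$$H(Q)=N\,E\Big[\frac{bb'}{1+b'Qb}\Big]\quad(Q\succeq0),\qquad \Gamma=(N-1)E[bb']. \tag{4}$$

**Theorem 1 (The Best Factor Model).** *In an exchangeable economy, the best order-one SDF is given by*

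$$u_i=\frac{b_i'y}{1+|b_i|^2},\qquad y=\big(I+(1-\tfrac1N)H(I)\big)^{-1}e,\qquad 1-L_1=e'H(I)y.$$

*Let $\Omega=N\operatorname{Cov}(u_1b_1)$ and $h=\operatorname{tr}[\Omega\,\Gamma(I+\Gamma)^{-1}]$. Then*

$$\frac{h}{1+2\rho}\le\mathcal D_1\le(1+\rho)h.$$

Here $\Omega$ is the covariance of the accidental exposures, and $\Gamma(I+\Gamma)^{-1}$ measures how cheaply each can be hedged. For bounded $\rho$, the factor zoo spans the SDF asymptotically if and only if $h\to0$.

### 3.2 A Universal Spanning Inequality

For $x\ge1$, write $\tau(x)=(\sqrt x-1)/(\sqrt x+1)$.

**Theorem 2 (Spanning Inequality).** *Under Assumption 1, for $1\le k\le N$,*

$$SR_k\ \ge\ \frac{1-\theta_k}{1+\theta_k}\,SR_*,\qquad \theta_k=\prod_{n=1}^k\tau(1+n\rho)\le\exp\Big(-\frac{2k}{\sqrt{1+k\rho}}\Big).$$

At $k=1$ this reads $SR_1^2\ge(1-R^2)SR_*^2$, which is sharp by Theorem 6. The table gives the guaranteed ratio $SR_k/SR_*$, rounded down.

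| $R^2$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| 0.25 | 0.866 | 0.981 | 0.996 |
| 0.50 | 0.707 | 0.912 | 0.969 |
| 0.75 | 0.500 | 0.738 | 0.854 |

The theorem also applies to investors who must learn. Suppose periods are i.i.d. and satisfy (2) given an unknown parameter $\vartheta$ that does not affect the law of the characteristics. Take any prior under which returns have finite variance, and let $X_0$ be the past panel. Averaging (2) over the posterior gives (2) again, with the same $\rho$. The new space is $L^2(\text{posterior};\mathcal H)$, the new variance is $\bar\sigma_i^2=E_\vartheta[\sigma_i^2]$, and the new loading is $\vartheta\mapsto\sigma_ib_i/\bar\sigma_i$. Thus Theorem 2 holds for *feasible* Sharpe ratios at every sample size.

With a few strong factors, pairs are enough.

**Proposition 3.** *In an exchangeable economy, let $\zeta=\operatorname{ess\,sup}b'(I+\Gamma)^{-1}b$. Then $SR_*^2\le(1+(1+2\rho)\zeta)\,SR_2^2$.*

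In an arbitrage pricing model with finitely many strong factors and alphas of order $N^{-1/2}$, we have $\zeta=O(1/N)$.

### 3.3 The Square-Root Law

When $R^2$ is close to one, Theorem 2 asks for an order proportional to $\rho$. Far less is needed. Let $k^*(N,\rho,\epsilon)$ be the least $k$ such that $\mathcal D_k\le\epsilon$ in every $N$-asset economy satisfying Assumption 1.

**Theorem 4 (Square-Root Law).** *Let $0<\epsilon<1/8$ and $\ell=\lceil\log_2(8N(1+\rho)/\epsilon)\rceil$. Then*

$$k^*(N,\rho,\epsilon)\le\big\lceil72\sqrt{1+\rho}\ \ell^{3/2}\big\rceil.$$

*There is an absolute constant $C$ such that, if $\rho\ge1$ and $N\ge C((1+\rho)/\epsilon)^5$, then*

$$k^*(N,\rho,\epsilon)\ge\tfrac14\sqrt{1+\rho}\,\log\frac1{8\epsilon}.$$

The lower bound applies to every architecture of bounded order. In particular, linear attention needs depth at least $\frac12\log_3\rho-O(1)$ for a fixed small $\epsilon$, whatever its width. We do not know whether the logarithmic dependence on $N$ can be removed from the upper bound.

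## 4 Weak Factors and the Hansen–Jagannathan Hierarchy

### 4.1 The Bound at Each Order

For an exchangeable economy, put

$$\chi=N\sup_{|v|=1}E[(b'v)^4],\qquad \delta=\sqrt{(1+\rho)\chi}+1/N.$$

We say that factors are *weak* along a sequence of economies if $\rho$ is fixed and $\delta\to0$. Loadings of size $N^{-1/2}$ in every direction give $\chi=O(1/N)$. Weak factors can still explain a large share of each stock's variance, because there can be many of them.

Iterate the Marchenko–Pastur map from the identity:

$$Q_0=I,\qquad Q_k=\big(I+H(Q_{k-1})\big)^{-1},\qquad \frac1{1+s_k^2}=e'Q_ke. \tag{5}$$

The map is monotone, so $Q_k$ decreases and $s_k\ge0$ increases to a limit $s_\infty$.

**Theorem 5 (The HJ Hierarchy).** *In an exchangeable economy with $k\delta\le1/2$,*

$$e^{-k(k+1)\delta}\,s_k^2\ \le\ SR_k^2\ \le\ e^{k(k+1)\delta}\,s_k^2.$$

Each additional stock in the basket buys one iteration of (5), and no choice of nonlinearities buys more. The coordinates of $b$ need not be independent.

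**Theorem 6 (The Exact Worst Case).** *Along any sequence of weak-factor economies with $SR_*>0$, we have $SR_*/s_\infty\to1$ and*

$$\liminf\frac{SR_k}{SR_*}\ \ge\ \frac{1-\tau(1+\rho)^k}{1+\tau(1+\rho)^k}=\tanh\Big(k\operatorname{artanh}\sqrt{1-R^2}\Big).$$

*For every $k$ and $\rho$, some such sequence attains equality.*

### 4.2 When Are Managed Portfolios Efficient?

Consider the linear model

$$R_i=N^{-1/2}X_i'f+\varepsilon_i,\qquad E[f]=m,\quad\operatorname{Cov}(f)=K,\quad E[\varepsilon]=0,\quad \operatorname{Cov}(\varepsilon)=I. \tag{6}$$

Here $f$, $\varepsilon$, and the characteristics are independent. The entries of the $X_i\in\mathbb R^P$ are i.i.d. from a fixed bounded law with mean zero and variance one. This is the model of DKKM's Appendix B with $\Sigma=\Sigma_\varepsilon=I$, $m=\Psi^{1/2}\lambda$, and $K=\Psi^{1/2}\Sigma_F^*\Psi^{1/2}$, but without their restriction $\operatorname{tr}\Sigma_F=O(1)$. Define

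$$z_1=1+\frac{\operatorname{tr}K}N,\qquad z_{k+1}=1+\frac{z_k}N\operatorname{tr}\big[K(z_kI+K)^{-1}\big],\qquad z_\infty=\lim_kz_k. \tag{7}$$

Below, $SR_\infty$ means $SR_*$.

**Corollary 7.** *Let $N\to\infty$ with $P/N$, $\|K\|$, and $|m|$ bounded and $m\ne0$. For each fixed $k\in\{1,2,\dots,\infty\}$,*

$$SR_k^2=(1+o(1))\;m'(z_kI+K)^{-1}m.$$

*For each finite $k$, $SR_k/SR_*\to1$ if and only if $\operatorname{tr}(K^2)/N\to0$.*

This gives the exact boundary of DKKM's Proposition 10 in model (6). Once the number of latent factors with non-negligible variance is proportional to $N$, representation (1) is misspecified by an amount that does not vanish.

The limit $z_\infty$ is DKKM's effective shrinkage at unit penalty, with $K$ as the covariance matrix and the number of *stocks* in place of the number of periods. A strategy of order $k$ bears the larger shrinkage $z_k$.

### 4.3 The Feasible Bound for Panel Data

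Suppose that $f$ and $\varepsilon$ in (6) are Gaussian and that periods are i.i.d. given $m$. The investor knows $K$, has the prior $m\sim N(0,\Theta/P)$, and observes a panel $X_0$ of $T$ periods. Strategies may use this panel in any way. Sharpe ratios are computed under the joint law.

**Corollary 8 (Feasible HJ Bound of Order $k$).** *Let $N,P,T\to\infty$ with $P/T\to c\in(0,\infty)$ and with $P/N$, $\|K\|$, and $\|\Theta\|$ bounded. For each fixed $k\in\{1,2,\dots,\infty\}$,*

$$SR_k^2=\frac1P\operatorname{tr}\Big[\underbrace{(z_kI+K)^{-1}}_{\text{hedging}}\ \underbrace{\Theta\big(\Theta+c(z_\infty I+K)\big)^{-1}\Theta}_{\text{learning}}\Big]+o(1).$$

A longer sample sends the learning term to $\Theta$ and leaves the hedging term unchanged.

## 5 Pricing Errors

The best order-$k$ SDF prices every order-$k$ strategy exactly. A test on the factor zoo therefore cannot detect the zoo's hedging wedge. One additional order detects it up to a constant. Define

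$$\mathcal D(M;l)=\sup_{u\ne0\text{ of order}\le l}\frac{(E[MR^u])^2}{E[(R^u)^2]}.$$

**Proposition 9.** *Under Assumption 1, let $M=1-R^v$, where $v$ is any strategy of order at most $k<N$. Then*

$$\mathcal D(M;k+1)\le\mathcal D(M;N)\le(1+(k+1)\rho)\,\mathcal D(M;k+1).$$

The strategy $v$ need not be optimal, so the result applies to a model estimated on an independent sample. If $R^2\le1/2$, pair portfolios reveal at least one third of the squared conditional HJ distance of any model (1).

## A Decomposition by Degree

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms. Let $E_i$ denote expectation given all variables except $X_i$, and let $\Delta_i=I-E_i$. By conditional independence, these are commuting orthogonal projections. The projections $\Pi_J=\prod_{j\in J}\Delta_j\prod_{j\notin J}E_j$ are mutually orthogonal and sum to the identity.

Let $\mathcal Y_n$ be the space of $\mathcal H$-valued variables whose nonzero components have $|J|=n$. Let $\mathcal U_n$ be the space of strategies for which the nonzero components of each $u_i$ have $|J\setminus\{i\}|=n$. Write $y=\sum_ny^n$ and $u=\sum_nu^n$ for the orthogonal decompositions, with out-of-range terms equal to zero.

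A strategy has order at most $k$ exactly when $u^n=0$ for $n\ge k$. Multiplying each $u_i$ by a bounded function of $(X_0,X_i)$ preserves $\mathcal U_n$.

Split the exposure $Bu=\sum_ib_iu_i$ as $B=B_0+B_+$, where

$$B_0u=\sum_iE_i[b_iu_i],\quad B_+u=\sum_i\Delta_i[b_iu_i],\quad (B_0^*y)_i=b_i'E_iy,\quad (B_+^*y)_i=b_i'\Delta_iy.$$

**Lemma 1.** *$B_0$ maps $\mathcal U_n$ to $\mathcal Y_n$, and $B_+$ maps $\mathcal U_n$ to $\mathcal Y_{n+1}$. On $\mathcal U_n$, we have $\|B_+\|^2\le(n+1)\rho$.*

**Proof.** The ranges follow from the definitions. If every $\Delta_jh_j$ has degree $r$, then

$$\Big\|\sum_j\Delta_jh_j\Big\|^2=\sum_{|J|=r}\Big\|\sum_{j\in J}\Pi_Jh_j\Big\|^2\le r\sum_j\|h_j\|^2. \tag{8}$$

Take $h_j=b_ju_j$ and $r=n+1$. ∎

By (2), $E[R^u]=\langle e,B_0u^0\rangle$ and

$$\mathcal E(u):=E[(R^u)^2]=\sum_{n\ge0}\Big(\|u^n\|^2+\|B_0u^n+B_+u^{n-1}\|^2\Big). \tag{9}$$

At order $k$, minimize (9) successively over $u^{k-1},\dots,u^1$, using

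$$\min_v\big\{\langle v,Av\rangle+\|B_0v+x\|^2\big\}=\langle x,(I+B_0A^{-1}B_0^*)^{-1}x\rangle.$$

The result is $\langle u^0,A_0^{(k)}u^0\rangle+\|B_0u^0\|^2$, where the operators $A_n^{(k)}$ on $\mathcal U_n$ and $J_n^{(k)}$ on $\mathcal Y_n$ satisfy

$$J_k^{(k)}=I,\qquad A_n^{(k)}=I+B_+^*J_{n+1}^{(k)}B_+,\qquad J_n^{(k)}=\big(I+B_0(A_n^{(k)})^{-1}B_0^*\big)^{-1}. \tag{10}$$

Consequently $SR_k^2=\mathcal S(A_0^{(k)})$, where

$$\mathcal S(A)=\sup_{0\ne v\in\mathcal U_0}\frac{\langle e,B_0v\rangle^2}{\langle v,Av\rangle+\|B_0v\|^2-\langle e,B_0v\rangle^2},\qquad \frac1{1+\mathcal S(A)}=\langle e,(I+B_0A^{-1}B_0^*)^{-1}e\rangle. \tag{11}$$

Since $\|B_0v\|^2\ge\langle e,B_0v\rangle^2$, for $\kappa\ge1$ we have

$$\tilde A\preceq\kappa A\quad\Longrightarrow\quad\mathcal S(A)\le\kappa\,\mathcal S(\tilde A). \tag{12}$$

**Lemma 2 (Contraction).** *Let $F(A)=I+D^*(I+CA^{-1}C^*)^{-1}D$, where $C$ and $D$ are bounded operators and $\|D\|^2\le r$ with $r>0$. Let $A$ and $\tilde A$ be positive and invertible, with $\tilde A\preceq\kappa A$ and $\kappa\ge1$. Then $F(\tilde A)\preceq\tilde\kappa F(A)$, where $\tau(\tilde\kappa)=\tau(\kappa)\tau(1+r)$.*

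**Proof.** Put $p=\sqrt\kappa$ and $q=\sqrt{1+r}$, so that $\tilde\kappa=(pq+1)^2/(p+q)^2$. For $t>0$,

$$\frac{1+r/(1+t/\kappa)}{1+r/(1+t)}=\frac{t+p^2q^2/t+p^2q^2+1}{t+p^2q^2/t+p^2+q^2}\le\tilde\kappa, \tag{13}$$

with equality at $t=pq$. Indeed, $p^2q^2+1\ge p^2+q^2$, and $t+p^2q^2/t$ is smallest at $t=pq$.

Let $S=CA^{-1}C^*$. Since $C\tilde A^{-1}C^*\succeq S/\kappa$, (13) and the spectral theorem give

$$r^{-1}I+(I+C\tilde A^{-1}C^*)^{-1}\preceq r^{-1}I+(I+S/\kappa)^{-1}\preceq\tilde\kappa\big(r^{-1}I+(I+S)^{-1}\big).$$

Multiply by $D^*$ on the left and $D$ on the right. Then add the inequality $I-D^*D/r\preceq\tilde\kappa(I-D^*D/r)$. ∎

## B Proofs of Theorems 1 and 2 and Propositions 3 and 9

**Proof of Theorem 1.** The objective (3) is strictly convex and invariant under permutations of the stocks, so its order-one minimizer has the form $u_i=u(X_i)$. With $x=NE[ub]$, the objective equals

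$$NE[(1+|b|^2)u^2]+|e-x|^2-|x|^2/N.$$

The first-order condition is $(1+|b|^2)u=b'y$, where $y=e-(1-1/N)x$. Hence $x=H(I)y$, which gives the formula for $y$. At the optimum, $1-L_1=E[R^u]=e'x$.

Let $M=1-R^u$ and $\xi=B_+u$, so that $E[\xi\xi']=\Omega$. For any strategy $v$, optimality of $u$ on $\mathcal U_0$ and Lemma 1 give $E[MR^v]=-\langle\xi,B_0v^1\rangle$. Therefore

$$\mathcal D_1=\sup_v\frac{\langle\xi,B_0v^1\rangle^2}{\mathcal E(v)}.$$

Put $q(v)=\|v^1\|^2+\|B_0v^1\|^2$. We have $\|B_0v^1\|\le\|B_0v^1+B_+v^0\|+\sqrt\rho\,\|v^0\|$, so Cauchy–Schwarz and (9) give $q(v)\le(1+\rho)\mathcal E(v)$. For $v\in\mathcal U_1$, Lemma 1 gives $\mathcal E(v)\le(1+2\rho)q(v)$. Finally, $B_0B_0^*=\Gamma$ on $\mathcal Y_1$, so

$$\sup_v\frac{\langle\xi,B_0v^1\rangle^2}{q(v)}=\langle\xi,\Gamma(I+\Gamma)^{-1}\xi\rangle=h.$$

Both bounds follow. ∎

**Proof of Theorem 2.** By Lemma 1,

$$A_{k-1}^{(k)}\preceq(1+k\rho)I\preceq(1+k\rho)A_{k-1}^{(N)}.$$

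For $n=k-2,\dots,0$, the operators $A_n^{(k)}$ and $A_n^{(N)}$ arise from those at level $n+1$ through the same map (10). Lemma 2 applies to this map with $r=(n+1)\rho$. Thus $A_0^{(k)}\preceq\kappa A_0^{(N)}$ with $\tau(\kappa)=\theta_k$. By (12),

$$SR_*\le\sqrt\kappa\,SR_k=\frac{1+\theta_k}{1-\theta_k}SR_k.$$

The exponential bound follows from $\tau(x)\le\exp(-2/\sqrt x)$. ∎

**Proof of Proposition 3.** Since $A_1^{(2)}\preceq(1+2\rho)I$, we have $J_1^{(2)}\preceq(1+2\rho)(I+\Gamma)^{-1}$. For $v\in\mathcal U_0$, the terms $\Delta_i[b_iv_i]$ are independent and centered. Hence

$$\langle B_+v,(I+\Gamma)^{-1}B_+v\rangle\le\sum_iE[v_i^2\,b_i'(I+\Gamma)^{-1}b_i]\le\zeta\|v\|^2.$$

So $A_0^{(2)}\preceq(1+(1+2\rho)\zeta)A_0^{(N)}$, and (12) applies. ∎

**Proof of Proposition 9.** The first inequality is immediate. For the second, note that $E[MR^u]=\langle e-Bv,Bu\rangle-\langle v,u\rangle$ and that $e-Bv$ has degree at most $k$. The pricing error is therefore unchanged when $u$ is replaced by $\bar u=\sum_{n\le k}u^n$, which has order at most $k+1$. By (9) and Lemma 1,

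$$\mathcal E(\bar u)\le\mathcal E(u)+\|B_+u^k\|^2\le(1+(k+1)\rho)\mathcal E(u).\qquad∎$$

## C Proof of the Upper Bound in Theorem 4

The factor $n+1$ in Lemma 1 is too costly here. Instead we show that the exact optimum has little mass at high degrees. The weights are chosen so that the weighted solution stays bounded pointwise, which lets us discard rare cross-sections.

Let $G=\sum_ib_ib_i'$, $\bar G=E[G|X_0]$, and $\Lambda=36(1+\rho)\ell$.

**Lemma 3.** *The inequality $\bar G\preceq2G+\Lambda I$ fails with probability at most $8N\cdot36^{-\ell}$.*

**Proof.** We use Theorem 7.7.1 of Tropp (2015). Let $Z_i$ be independent, centered, symmetric random matrices with $\lambda_{\max}(Z_i)\le L$ and $\sum_iE[Z_i^2]\preceq V$. Put $v=\|V\|$. The theorem states that, for $t\ge\sqrt v+L/3$,

$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iZ_i\big)\ge t\Big)\le\dfrac{4\operatorname{tr}V}{v}\exp\Big(-\dfrac{t^2/2}{v+Lt/3}\Big).$$

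Condition on $X_0$, and suppose first that $\dim\mathcal H<\infty$. Put $S=(\bar G+\Lambda I)^{-1/2}$ and $Z_i=S(E[b_ib_i']-b_ib_i')S$. We may take $L=\rho/\Lambda$, and $\sum_iE[Z_i^2]\preceq L\,S\bar GS$.

Obtain $V$ from $L\,S\bar GS$ by raising its largest eigenvalue to $L$. Then $v=L\le1/36$ and $\operatorname{tr}V/v\le1+N\rho/\Lambda\le2N$. At $t=1/2$ the probability is at most

$$8N\exp\big(-3\Lambda/(28\rho)\big)\le8N\cdot36^{-\ell}.$$

Outside this event, $\bar G-G\preceq(\bar G+\Lambda I)/2$, as required. In infinite dimension, apply this bound on an increasing sequence of finite-dimensional subspaces with dense union. The failure events increase, so the bound passes to the limit. ∎

Let $k\ge72\sqrt{1+\rho}\,\ell^{3/2}$. We may assume $k<N$. The unrestricted minimizer of (3) is $u=B^*y$, where $y=e-Bu=(I+G)^{-1}e$. In particular, $|y|\le1$ pointwise. With $p^n=B_0^*y^n$,

$$y^n=e\mathbf 1_{n=0}-B_0u^n-B_+u^{n-1},\qquad B_+^*y^{n+1}=u^n-p^n. \tag{14}$$

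*Step 1: weights.* Put $\phi_n=(2-(1-1/k)^n)^\ell$ and $\alpha=2\ell/k\le1/(6\sqrt\Lambda)$. Then

$$\phi_0=1,\qquad 1\le\phi_{n+1}/\phi_n\le(1+1/k)^\ell\le1+\alpha,\qquad \phi_k^2\ge2^\ell.$$

For $t\in[0,1]$, the variable $\sum_nt^ny^n$ equals $\prod_i(tI+(1-t)E_i)y$. It is an average of values of $y$, so its norm is at most one pointwise. Expanding $\phi_n$ by the binomial theorem shows that $\tilde y=\sum_n\phi_ny^n$ satisfies $|\tilde y|\le3^\ell$.

*Step 2: a weighted identity.* Define

$$Y^2=\sum_n\phi_n^2\|y^n\|^2,\quad U^2=\sum_n\phi_{n+1}^2\|u^n\|^2,\quad Z^2=\sum_n\phi_n^2\|p^n\|^2,\quad W=Y^2+U^2.$$

Take the inner product of the first equation in (14) with $\phi_n^2y^n$, sum over $n$, and use the second equation. This gives

$$W=\langle e,y^0\rangle+\sum_n(\phi_{n+1}^2-\phi_n^2)\langle p^n,u^n\rangle\le1+2\alpha ZU. \tag{15}$$

*Step 3: a bound on $Z$.* Jensen's inequality and Lemma 3 give

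$$Z^2=\sum_iE[(b_i'E_i\tilde y)^2]\le E[\tilde y'\bar G\tilde y]\le2\|B^*\tilde y\|^2+\Lambda Y^2+N\rho\,9^\ell\cdot8N\cdot36^{-\ell}.$$

The last term is $8N^2\rho\,4^{-\ell}\le1$. By (14),

$$(B^*\tilde y)^n=\phi_{n+1}u^n-(\phi_{n+1}-\phi_n)p^n,$$

so $\|B^*\tilde y\|\le U+\alpha Z$. Hence $Z^2\le4U^2+4\alpha^2Z^2+\Lambda Y^2+1$. Since $4\alpha^2\le1/2$ and $\Lambda\ge4$, it follows that $Z^2\le2\Lambda(W+1)$. Substituting into (15),

$$W\le1+2\alpha\sqrt{2\Lambda}\,(W+1)\le1+(W+1)/2.$$

Thus $W\le3$, and $\|u^{k-1}\|^2\le3\cdot2^{-\ell}$.

*Step 4: truncation.* The strategy $\bar u=\sum_{n<k}u^n$ has order at most $k$, and $e-B\bar u=\sum_{n<k}y^n-B_+u^{k-1}$. Since $L_N=\|y\|^2+\|u\|^2$, (3) gives

$$\mathcal D_k\le\|B_+u^{k-1}\|^2\le3N\rho\,2^{-\ell}\le\epsilon.\qquad∎$$

## D Proof of Theorem 5

For positive invertible operators, let $d(A,\tilde A)$ be the least $t\ge0$ with $e^{-t}A\preceq\tilde A\preceq e^tA$. This is the Thompson metric. Inversion preserves it, and maps $A\mapsto I+D^*AD$ do not increase it.

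Let $g=\|E[bb']\|$, so that $g\le\rho$ and $g^2\le\chi/N$. Fix a nonrandom operator $0\preceq Q\preceq I$ on $\mathcal H$. On $\mathcal U_n$, let $A=I+B_+^*QB_+$, and let $a$ multiply $u_i$ by $a(X_i)=1+b_i'Qb_i$. The next lemma shows that $A$ acts like $a$ on the strategies used for hedging.

**Lemma 4.** *If $y\in\mathcal Y_n$ and $u=a^{-1}B_0^*y$, then $\|(A-a)u\|\le(n+1)\sqrt{\rho\chi}\,\|y\|$.*

**Proof.** Expand $(B_+^*QB_+u)_i=\sum_jb_i'Q\Delta_i\Delta_j[b_ju_j]$ and separate the term $j=i$:

$$((A-a)u)_i=-b_i'QE_i[b_iu_i]+\sum_{j\ne i}\Delta_jt_{ij},\qquad t_{ij}=\frac{(b_i'Qb_j)\,(b_j'E_j\Delta_iy)}{a(X_j)}.$$

In the first term, $E_i[b_iu_i]=N^{-1}H(Q)E_iy$. This vector does not depend on $X_i$, and its norm is at most $g|E_iy|$. The squared norms of the first terms therefore sum to at most $Ng^3\|y\|^2\le\rho\chi\|y\|^2$.

In the second term, each $\Delta_jt_{ij}$ has degree $n$ in the variables other than $X_i$. Neither $Qb_i$ nor $E_j\Delta_iy$ depends on $X_j$. Cauchy–Schwarz in $X_j$ then gives

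$$E_j[t_{ij}^2]\le\frac\chi N|Qb_i|^2\,|E_j\Delta_iy|^2,\qquad\text{so}\qquad\|t_{ij}\|^2\le\frac{\rho\chi}N\|\Delta_iy\|^2.$$

Apply (8) conditionally on $X_i$ and sum over $i$. The result is at most

$$n\rho\chi\sum_i\|\Delta_iy\|^2=n^2\rho\chi\|y\|^2.$$

The triangle inequality completes the proof. ∎

Let $1\le n<k$, and put $T=I+B_0A^{-1}B_0^*$ on $\mathcal Y_n$. Since $\sum_iE_i=(N-n)I$ on this space,

$$T_a:=I+B_0a^{-1}B_0^*=I+(1-n/N)H(Q).$$

Use $a^{-1}-A^{-1}=A^{-1}(A-a)a^{-1}$, the inequality $A\succeq I$, and Lemma 4 to obtain

$$|\langle y,(T_a-T)y\rangle|\le(n+1)\sqrt{\rho\chi}\,\|y\|\,\langle y,B_0A^{-1}B_0^*y\rangle^{1/2}\le\tfrac12(n+1)\sqrt{\rho\chi}\,\langle y,Ty\rangle.$$

Since $k\delta\le1/2$ and $|\log(1\pm x)|\le2x$ on $[0,1/2]$,

$$d\big(T,\,I+H(Q)\big)\le(n+1)\sqrt{\rho\chi}+2n/N\le2(n+1)\delta.$$

Take $Q=Q_{k-n-1}$. By (10) and the triangle inequality,

$$d(J_n^{(k)},Q_{k-n})\le d(J_{n+1}^{(k)},Q_{k-n-1})+2(n+1)\delta. \tag{16}$$

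On $\mathcal U_0$, independence gives

$$\langle v,(a-A)v\rangle=\sum_i\big|Q^{1/2}E[b_iv_i]\big|^2\in[0,\,g\|v\|^2],$$

so $d(A,a)\le2g\le2\delta$ there.

Write $a_k(x)=1+b(x)'Q_{k-1}b(x)$. Start from $J_k^{(k)}=Q_0$, sum (16), and add the bound on $\mathcal U_0$:

$$d(A_0^{(k)},a_k)\le\sum_{n=0}^{k-1}2(n+1)\delta=k(k+1)\delta.$$

On $\mathcal Y_0$ we have $B_0a_k^{-1}B_0^*=H(Q_{k-1})$, so (11) gives $\mathcal S(a_k)=s_k^2$. The theorem follows from (12). ∎

## E Extremal Economies

Write $\tau=\tau(1+\rho)$ in this appendix. We use the fact that a vector $x$ of independent symmetric signs satisfies $E[(x'v)^4]\le3|v|^4$.

### E.1 Proof of Theorem 6

We have $a_{j+1}(x)=1+b(x)'(I+B_0a_j^{-1}B_0^*)^{-1}b(x)$. For each $x$, this is the map of Lemma 2 with $D:t\mapsto t\,b(x)$ and $r=\rho$. Also $a_1\le(1+\rho)a_{1+l}$ for every $l$. By induction, $a_k\le\kappa a_{k+l}$ with $\tau(\kappa)=\tau^k$. Apply (12) and let $l\to\infty$:

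$$\frac{1-\tau^k}{1+\tau^k}\le\frac{s_k}{s_\infty}\le1.$$

Theorem 5 gives $SR_k/s_k\to1$ for each fixed $k$. By Theorem 2 and the last display, $SR_k/SR_*$ and $s_k/s_\infty$ tend to one as $k\to\infty$, uniformly over economies. Hence $SR_*/s_\infty\to1$, and the stated inequality follows.

For sharpness, we build a chain of stock types in which each type hedges the previous one. Fix $g_0,\dots,g_k>0$ and let the integer $M$ tend to infinity. Put $P_j=M^{2j}$, $N_j=M^{2j+1}$, and $N=\sum_{j=0}^kN_j$. Let $\mathcal H=\bigoplus_{j=0}^k\mathbb R^{P_j}$, with block $0$ spanned by $e$.

A stock has type $j$ with probability $N_j/N$. Its loadings have independent symmetric signs and the following magnitudes:

- $\sqrt{g_j/N_j}$ in block $j$;
- $\sqrt{\rho_M/P_{j+1}}$ in block $j+1$ if $j<k$, where $\rho_M=\rho-\max_jg_j/M$;
- zero elsewhere.

Then $|b|^2\le\rho$ and $\chi=O(1/M)$. Each $Q_n$ is scalar on every block, and $a_n$ is constant on every type. By (5), the limits $a_n^{(j)}$ of these constants as $M\to\infty$ satisfy

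$$a_1^{(j)}=1+\rho\,\mathbf 1_{j<k},\qquad a_n^{(k)}=1,\qquad a_{n+1}^{(j-1)}=1+\frac{\rho}{1+g_j/a_n^{(j)}},\qquad s_n^2\to\frac{g_0}{a_n^{(0)}}.$$

For $j<k$, put $r_j=a_{k-j}^{(j)}/a_{k+1-j}^{(j)}$. Then $r_{k-1}\to1+\rho$ as $g_k\to\infty$.

For $j=k-1,\dots,1$, the ratio $r_{j-1}$ is the left side of (13) with $\kappa=r_j$, $r=\rho$, and $t=g_j/a_{k+1-j}^{(j)}$. The numbers $a_n^{(j)}$ do not depend on $g_0,\dots,g_j$, so we can choose $g_j$ to obtain equality in (13). Then $\tau(r_0)=\tau^{k-1}\tau(r_{k-1})$.

By Theorem 5, $SR_*^2/SR_k^2\ge SR_{k+1}^2/SR_k^2\to r_0$. A diagonal sequence with $g_k\to\infty$ attains the bound. ∎

### E.2 Proof of the Lower Bound in Theorem 4

Let $\omega=\sqrt{1+\rho}$ and $P=\lfloor N\rho/\omega^2\rfloor-1$. Take

$$b=N^{-1/2}(\sqrt\omega\,x_0,\ \omega x_1,\dots,\omega x_P),$$

where the $x_j$ are independent symmetric signs and $e$ is the first coordinate vector. Then $\rho-2\omega^2/N\le|b|^2\le\rho$ and $\delta=O(\omega^3/\sqrt N)$. All implied constants below are absolute.

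Each $a_j$ is constant, $s_j^2=\omega/a_j$, and

$$a_1=\omega^2+O(\omega^2/N),\qquad a_{j+1}=F(a_j)+O(\omega^2/N),\qquad F(a)=\frac{\omega^2(a+1)}{a+\omega^2}.$$

The map $F$ is $1$-Lipschitz on $[0,\infty)$ and satisfies

$$\frac{F(a)-\omega}{F(a)+\omega}=\tau\,\frac{a-\omega}{a+\omega}.$$

Thus $1/(1+s_j^2)=(1+\tau^j)/2+O(j\omega^2/N)$. For $j\delta\le1/2$, Theorem 5 gives

$$L_j=\tfrac12(1+\tau^j)+O(j^2\omega^3/\sqrt N).$$

For $\rho\ge1$, we have $\exp(-4/\omega)\le\tau\le\exp(-2/\omega)$. Let $1\le k\le\frac\omega4\log\frac1{8\epsilon}$ and $l=k+\lceil\omega\rceil$. Then $\tau^k\ge8\epsilon$ and $\tau^{l-k}<1/4$, so

$$\mathcal D_k\ge L_k-L_l\ge3\epsilon-O\big(\omega^5\log^2(1/\epsilon)/\sqrt N\big).$$

If $N\ge C\omega^{10}/\epsilon^5$ with $C$ large enough, then $l\delta\le1/2$ and the right side exceeds $\epsilon$. ∎

## F Proofs for the Linear Model

**Proof of Corollary 7.** Stack $m'$ above $K^{1/2}$ to form a matrix $W$. Then $b(x)=N^{-1/2}Wx$ and $W'W=K+mm'$. Thus $\rho=O(1)$ and $\chi=O(1/N)$.

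For $0\preceq Q\preceq I$, the quadratic form $b'Qb$ has mean $\operatorname{tr}(W'QW)/N$ and variance $O(1/N)$. Since $E[(x'v)^4]=O(1)$ for unit $v$, Cauchy–Schwarz gives, in operator norm,

$$E\Big[\frac{xx'}{1+b'Qb}\Big]=\frac{I}{1+\operatorname{tr}(W'QW)/N}+O(N^{-1/2}).$$

Because $W'W-K$ has rank one,

$$\operatorname{tr}\big[W'(I+WW'/z)^{-1}W\big]=z\operatorname{tr}\big[K(zI+K)^{-1}\big]+O(z).$$

By induction, $H(Q_{k-1})$ lies between $(1-o(1))WW'/z_k$ and $(1+o(1))WW'/z_k$. The Woodbury identity gives

$$e'(I+WW'/z)^{-1}e=\frac1{1+m'(zI+K)^{-1}m}.$$

Theorem 5 now proves the formula for finite $k$, uniformly over bounded parameters.

The map in (7) is increasing, concave, and equal to one at zero. Its slope on $[z_\infty,\infty)$ is therefore at most $1-1/z_\infty\le1-1/z_1$, so $z_k\to z_\infty$ uniformly. Together with Theorem 2, this proves the case $k=\infty$.

Finally,

$$z_1-z_\infty=\frac1N\operatorname{tr}\big[K^2(z_\infty I+K)^{-1}\big],$$

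$$z_{k+1}-z_\infty=\frac{z_k-z_\infty}N\operatorname{tr}\big[K^2(z_kI+K)^{-1}(z_\infty I+K)^{-1}\big].$$

For fixed $k$, it follows that $z_k-z_\infty$ is within constant factors of $(\operatorname{tr}(K^2)/N)^k$. It is also within constant factors of

$$1-\frac{m'(z_kI+K)^{-1}m}{m'(z_\infty I+K)^{-1}m}.$$

This proves the last claim. ∎

**Proof of Corollary 8.** Let $S_t$ be the matrix with rows $N^{-1/2}X_{i,t}'$. The information about $m$ in period $t$ is

$$\mathcal I_t=S_t'(I+S_tKS_t')^{-1}S_t\preceq S_t'S_t.$$

In model (6) with known mean $rv$, where $|v|=1$, we have $L_N=E[1/(1+r^2v'\mathcal I_tv)]$. Hence $SR_*^2/r^2\to v'E[\mathcal I_t]v$ as $r\to0$. The uniformity in Corollary 7 gives

$$\big\|E[\mathcal I_t]-(z_\infty I+K)^{-1}\big\|\to0.$$

The average $\bar{\mathcal I}$ over $T$ periods satisfies, in Frobenius norm,

$$E\|\bar{\mathcal I}-E[\mathcal I_t]\|_F^2\le T^{-1}E\|S_t'S_t\|_F^2=O(P/T).$$

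The posterior of $m$ is Gaussian, with mean $\hat m$ and covariance

$$V=P^{-1}\Theta^{1/2}\big(I+(T/P)\Theta^{1/2}\bar{\mathcal I}\,\Theta^{1/2}\big)^{-1}\Theta^{1/2}.$$

The resolvent and Woodbury identities show that $\Theta-PV$ differs from $\Theta(\Theta+c(z_\infty I+K))^{-1}\Theta$ by $o_p(\sqrt P)$ in Frobenius norm.

Given the past characteristics, $\hat m\sim N(0,\Theta/P-V)$. So $|\hat m|$ is below a fixed constant with probability tending to one, and $\hat m'(z_kI+K)^{-1}\hat m$ has conditional variance $O(1/P)$. This quadratic form therefore equals the trace expression in the statement plus $o_p(1)$.

Given the whole panel, next period's returns follow (6) with mean $\hat m$ and covariance $K+V$, where $\|V\|=O(1/P)$. By Corollary 7, the best squared Sharpe ratio of order $k$ given the panel is

$$SR_k^2(X_0)=\hat m'(z_kI+K)^{-1}\hat m+o_p(1).$$

Minimizing (3) separately for each panel gives $1/(1+SR_k^2)=E[1/(1+SR_k^2(X_0))]$. Bounded convergence completes the proof. ∎
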